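# A Short Proof of the Fine-Tuning Guarantee for Approximately Shared Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning can correct the errors that a representation inherits from pretraining. Zhong, Pan and Lei quantify this effect with a target risk bound that has no irreducible source term. We give a short proof of their theorem for sufficiently large samples, with the same estimator, regularization weights and three-term bound, and no additional structural assumption. The proof uses one Gaussian comparison and one completion of the square. It also shows how large the target sample must be. The appendix version of their theorem asserts that a sample large enough for point-wise covariance concentration suffices. We show that this assertion is false, and that the quadratic growth of our threshold in the dimension of the class is necessary.

## 1 Introduction

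A representation learned on source environments is rarely exactly right for a new one. If it is frozen, its error persists however many target samples are collected (Du et al., 2021). Zhong, Pan and Lei (2024), henceforth ZPL, instead refit the representation on the target and penalize predictions outside the span of the pretrained features. Their main result, Theorem 3.6, states that if the source and target sample sizes $n_1,n_2$ are large enough, then with probability $1-o(1)$,

$$
\mathbb E_\theta[\mathrm{ER}]\lesssim \mathcal R:=\sigma\sqrt{\frac{\overline{\mathcal C}}{n_2}}+\sigma\sqrt{\frac{k}{n_2}}+\sigma\sqrt{\frac{\mathrm{RE}}{n_2}}. \tag{1}
$$

The quantities in (1) are defined in Section 2. Their argument bounds the source risk, transfers it through a matrix-valued representation divergence, and estimates four target error terms. Two of its steps treat the fine-tuned representation as independent of the target sample, which it is not. This leads to the following question:

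*What is needed to prove (1), and from which sample size on does it hold?*

**Our contribution.** We prove (1) with constant $10$ (Theorem 3.4 and Corollary 3.5). The key observation is that ZPL's uniform concentration assumption already controls the noise: a single sample on which it holds embeds the whole predictor class into some $\mathbb R^m$ with small distortion. Appendices A.1 and A.3 contain the proof. The source analysis, which follows from the same lemma, is needed only to sharpen the threshold and to cover the degenerate case of vanishing environmental features.

One claim of ZPL cannot be recovered. Their Theorem A.4 specifies "large enough" for the target as $n_2\gtrsim N_{\rm point}$, the point-wise concentration threshold. **With constants independent of the representation class, that statement is false** for every choice of the regularization weights (Theorem 3.6). In the worst case, order $m^2$ target samples are needed.

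### 1.1 Related Works

We group earlier work by the part of the argument it concerns. All statement numbers and comments on ZPL refer to the March 2024 arXiv version. We know of no other proof of (1).

**Meta-representation learning.** The covariance concentration assumptions and the use of task diversity come from Du et al. (2021), who measure the class by a separate Gaussian width. Chua et al. (2021) give fine-tuning bounds in terms of the complexity of the fine-tuning set. In a different model, they also prove an $\Omega(d/n_2)$ lower bound after frozen-representation pretraining, which is close in spirit to Theorem 3.6.

**Offset processes.** Bounding the square loss by a noise process with a negative quadratic term is the method of Liang et al. (2015). We use its Gaussian form.

**Gaussian comparison.** Iwen et al. (2021, Lemma 6 and Theorem 7) apply the Sudakov–Fernique inequality to bound the Gaussian width of a set through its embedding dimension. Our Lemma A.1 is the offset version of their argument. It rests on the non-centered comparison inequality of Vitale (2000), in the form given by Chatterjee (2005).

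### 1.2 Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and the $L^2(p)$ norm is $\|\cdot\|_p$. Given a sample $X=(x_1,\dots,x_n)$, we identify a function with its vector of values on $X$. We put $\langle u,v\rangle_X=u^\top v/n$ and $\|u\|_X^2=\langle u,u\rangle_X$. For a feature map $\phi$, let $\Sigma(\phi)=\mathbb E_{x\sim p}[\phi(x)\phi(x)^\top]$.

## 2 Methodology

The model and the algorithm in this section are those of ZPL.

### 2.1 Data Generation Process

All environments have the same input distribution $p$ on $\mathbb R^d$. Let $\Phi_D$ be a class of square-integrable maps $\mathbb R^d\to\mathbb R^D$. Keeping the first $k$ or the last $D-k$ coordinates gives the classes $\Phi_k$ and $\Phi_{D-k}$. The predictor class is

$$
\mathcal F=\{\langle\phi,\theta\rangle:\phi\in\Phi_D,\ \theta\in\mathbb R^D\}.
$$

Padding coefficients with zeros shows that $\mathcal F$ contains all predictors built on $\Phi_k$ or $\Phi_{D-k}$.

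Fix $\phi^*\in\Phi_D$ and write $f_\theta=\langle\phi^*,\theta\rangle$. Environment $e$ produces labels $y=f_{\theta^{*e}}(x)+z$, where $\sigma>0$ and, independently,

$$
x\sim p,\qquad z\sim\mathcal N(0,\sigma^2),\qquad 
\theta^{*e}\sim\mathcal N\left(\begin{bmatrix}\theta^*\\0\end{bmatrix},\begin{bmatrix}\Lambda_{11}&0\\0&\Lambda_{22}\end{bmatrix}\right).
$$

We observe source samples $(X^e,y^e)$ of size $n_1$ for $e=1,\dots,E$, and a target sample $(X,y)$ of size $n_2$ from environment $E+1$. Define

$$
\begin{aligned}
M&=\mathbb E[\theta^{*e}\theta^{*e\top}], & B&=\operatorname{Tr}M,\\
\mathcal C_{\rm cont}&=\|\Sigma(\phi^*_{[1:k]})\|\,(\|\theta^*\|^2+\operatorname{Tr}\Lambda_{11}), & \mathcal C_{\rm env}&=\|\Sigma(\phi^*_{[k+1:D]})\|\operatorname{Tr}\Lambda_{22},\\
\overline{\mathcal C}&=B\max_{\phi\in\Phi_{D-k}}\operatorname{Tr}\Sigma(\phi), & \mathrm{RE}&=\sigma\sqrt{\frac{\mathcal C_{\rm cont}}{n_1E}}+\mathcal C_{\rm env}.
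\end{aligned}
$$

Split $f_\theta=f_\theta^{\rm cont}+f_\theta^{\rm env}$ according to the two blocks of coordinates. The second block of coefficients is centered and independent of the first, so

$$
\mathbb E_\theta\|f^{\rm env}_\theta\|_p^2\le\mathcal C_{\rm env},\qquad \mathbb E_\theta\|f_\theta\|_p^2\le\mathcal C_{\rm cont}+\mathcal C_{\rm env}. \tag{2}
$$

### 2.2 The Meta-Representation Learning Algorithm

**Source Pretraining:** Let $(\widehat\phi_k,\widehat\theta^1,\dots,\widehat\theta^E)$ minimize

$$
\sum_{e=1}^E\|y^e-\langle\phi,a^e\rangle\|_{X^e}^2\qquad\text{over }\phi\in\Phi_k,\ a^1,\dots,a^E\in\mathbb R^k. \tag{3}
$$

Put $\widehat f_e=\langle\widehat\phi_k,\widehat\theta^e\rangle$. The average source excess risk is $\overline{\mathrm{ER}}=\frac1{2E}\sum_e\|\widehat f_e-f_{\theta^{*e}}\|_p^2$.

**Target Finetuning:** Let $Q$ project $\mathbb R^{n_2}$ onto the orthogonal complement of the columns of $\widehat\phi_k(X)$. The final predictor $\widehat f=\langle\widehat\phi,\widehat\theta\rangle$ minimizes

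$$
\|y-\langle\phi,a\rangle\|_X^2+\lambda_1\|Q\langle\phi,a\rangle\|_X^2+\lambda_2\|a\|^2\qquad\text{over }\phi\in\Phi_D,\ a\in\mathbb R^D. \tag{4}
$$

We take the minimizers to exist and to be measurable, as ZPL implicitly do. Their regularization weights, which presuppose $\mathrm{RE}>0$, are

$$
\lambda_1=\frac{\sigma}{\sqrt{n_2\,\mathrm{RE}}},\qquad\lambda_2=\frac\sigma B\sqrt{\frac{\mathrm{RE}}{n_2}}. \tag{5}
$$

The target excess risk is $\mathrm{ER}=\frac12\|\widehat f-f_\theta\|_p^2$, where $\theta=\theta^{*E+1}$. The expectation $\mathbb E_\theta$ holds the source data, target inputs and target noise fixed. The target labels and $\widehat f$ vary with $\theta$.

## 3 Theoretical Analysis

Call a sample $X$ *faithful* if

$$
0.9\|f-g\|_p^2\le\|f-g\|_X^2\le1.1\|f-g\|_p^2\qquad\text{for all }f,g\in\mathcal F.
$$

**Assumption 3.1 (Uniform concentration).** For each $\delta\in(0,1)$ there is an integer $N_{\rm unif}(\delta)$ such that an i.i.d. sample from $p$ of size $n\ge N_{\rm unif}(\delta)$ is faithful with probability at least $1-\delta$.

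This is Assumption A.2 of ZPL, with its matrix inequalities written as inequalities between quadratic forms. Their $N_{\rm point}(\delta)$ is the analogous threshold when the representations underlying $f$ and $g$ are fixed in advance.

**Definition 3.2 (Embedding dimension and residual).** Let $m$ be the least positive integer for which some map $T:\mathcal F\to\mathbb R^m$ satisfies

$$
0.9\|f-g\|_p^2\le\|Tf-Tg\|^2\le1.1\|f-g\|_p^2\qquad\text{for all }f,g\in\mathcal F.
$$

The residual of the pretrained features is

$$
\rho=\mathbb E_\theta\, q(\theta),\qquad q(\theta)=\min_{a\in\mathbb R^k}\|f_\theta-\langle\widehat\phi_k,a\rangle\|_p^2.
$$

A faithful sample $X'$ of size $n$ provides the map $Tf=f(X')/\sqrt n$. Taking $a=0$ and using (2) bounds the residual. Hence

$$
m\le N_{\rm unif}(1/2),\qquad\rho\le\mathcal C_{\rm cont}+\mathcal C_{\rm env}. \tag{6}
$$

Call the source tasks *$\kappa$-diverse* if $M\preceq\frac\kappa E\sum_e\theta^{*e}\theta^{*e\top}$. Assumption 3.4 of ZPL gives $\frac1E\sum_e\theta^{*e}\theta^{*e\top}\succeq(c/B)I$ for a constant $c>0$, and so implies this with $\kappa=B^2/c$. By the law of large numbers, $\kappa=2$ also works with probability tending to one as $E\to\infty$.

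We can now state the guarantees, all under Assumption 3.1.

**Theorem 3.3 (Source environment guarantee).** *Conditionally on faithful source inputs $X^1,\dots,X^E$,*

$$
\mathbb E\,\overline{\mathrm{ER}}\le\mathcal C_{\rm env}+\frac{4\sigma^2m}{n_1}.
$$

*Moreover, $\rho\le2\kappa\,\overline{\mathrm{ER}}$ whenever the source tasks are $\kappa$-diverse.*

**Theorem 3.4 (Target environment guarantee).** *Fix the source data and let $n_2\ge N_{\rm unif}(\delta)$. With probability at least $1-2\delta$, for all $\lambda_1,\lambda_2\ge0$,*

$$
\mathbb E_\theta[\mathrm{ER}]\le\frac{8\sigma^2m}{\delta n_2}+6\lambda_1^2\rho+2\lambda_2B. \tag{7}
$$

*On the same event, the weights (5) give $\mathbb E_\theta[\mathrm{ER}]\le10\,\mathcal R$ provided that*

$$
n_2\ge\frac{\sigma^2\,(m/\delta+\rho/\mathrm{RE})^2}{\overline{\mathcal C}+k+\mathrm{RE}}. \tag{8}
$$

Bounding $\rho/\mathrm{RE}$ makes the threshold deterministic and gives the theorem of ZPL.

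**Corollary 3.5 (Theorem 3.6 of ZPL).** *Fix the model and use the weights (5).*

1. *If $\mathcal C_{\rm env}>0$, then $\rho/\mathrm{RE}\le1+\mathcal C_{\rm cont}/\mathcal C_{\rm env}$ for all source data. Consequently, $\mathbb E_\theta[\mathrm{ER}]\le10\,\mathcal R$ with probability $1-o(1)$ as $n_2\to\infty$, uniformly in $n_1$ and $E$.*
2. *For any $\mathcal C_{\rm env}\ge0$, let $n_1\ge N_{\rm unif}(\delta/E)$ and $n_1\mathrm{RE}\ge\sigma^2$. Outside an event of probability at most $2\delta$, $\kappa$-diversity implies $\rho/\mathrm{RE}\le10\kappa m/\delta$. Consequently, for fixed $E$ and $\kappa$-diverse tasks, $\mathbb E_\theta[\mathrm{ER}]\le10\,\mathcal R$ with probability $1-o(1)$ as $n_1,n_2\to\infty$.*

Neither ZPL's dominance assumption on the content features nor any relation between $n_1$ and $n_2$ is required. The next result shows that the $m^2$ in (8) is unavoidable.

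**Theorem 3.6 (Necessity of the threshold).** *For every $d\ge2$ there is a model with $k=1$, $D=2$, $\sigma=1$ and*

$$
N_{\rm point}(\delta)=O(\log(2/\delta)),\quad N_{\rm unif}(\delta)=O(d+\log(2/\delta)),\quad m\le d,\quad\mathcal R\le\frac5{\sqrt{n_2}},
$$

*which has the following property. For any source data, any faithful target inputs and any fixed $\lambda_1,\lambda_2\ge0$, with probability at least $1-e^{-d/11}$,*

$$
\mathbb E_\theta[\mathrm{ER}]\ge\frac{d}{71\,n_2}.
$$

*The model satisfies all assumptions of ZPL, with task diversity holding with probability $1-o(1)$ as $E\to\infty$.*

Take $E=d$, $\delta=e^{-d}$, $n_2=\lceil d^{3/2}\rceil$ and any $n_1\ge n_2$. The hypotheses of ZPL's Theorem A.4 then hold for large $d$. Yet with probability $1-o(1)$,

$$
\mathbb E_\theta[\mathrm{ER}]/\mathcal R\ge d/(355\sqrt{n_2})\to\infty.
$$

The same failure occurs whenever $n_2/d\to\infty$ and $n_2/d^2\to0$. In their proof, the two steps that ignore the dependence of $\widehat\phi$ on the target sample are the estimate of $T_3$ and the final use of point-wise concentration.

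**Remark 3.7 (Linear representation).** For ZPL's linear class $\{x\mapsto R^\top x:R\in\mathcal O(d)\}$, one representation spans $\mathcal F$. Point-wise and uniform concentration therefore coincide, and $m\le d$. Under the scaling $\overline{\mathcal C}\asymp d-k$ and the conditions of Corollary 3.5(2), the threshold (8) is $O((1+\kappa)^2\sigma^2d/\delta^2)$, which is linear in $d$.

**Remark 3.8 (Role of pretraining).** Setting $\lambda_1=\lambda_2=0$ in (7) shows that least squares on the target alone also satisfies (1) under (8). So (1) does not by itself demonstrate a benefit from the source data.

## 4 Conclusion

Uniform covariance concentration makes the predictor class behave like a subset of $\mathbb R^m$. Gaussian comparison turns this into a noise bound, from which the fine-tuning guarantee follows in a few lines. The guarantee holds for every class covered by ZPL once the samples are large enough. In the few-shot range it requires a further restriction on the class or a different algorithm.

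## A General nonlinear representations

### A.1 The offset process

**Lemma A.1.** *Let $X$ be a faithful sample of size $n$, let $z\sim\mathcal N(0,\sigma^2I_n)$, and let $f_0\in\mathcal F$. Then*

$$
W(f_0):=\sup_{f\in\mathcal F}\Big\{2\langle z,f-f_0\rangle_X-\tfrac13\|f-f_0\|_X^2\Big\}
$$

*is nonnegative, and $\mathbb E_zW(f_0)\le4.5\,\sigma^2m/n$.*

*Proof.* Taking $f=f_0$ gives nonnegativity. Let $T$ be as in Definition 3.2 and put $\gamma=11/9$. For all $f,g\in\mathcal F$, the numbers $\|f-g\|_X^2$ and $\|Tf-Tg\|^2$ are within a factor $\gamma$ of each other. Thus, for $\xi\sim\mathcal N(0,\gamma\sigma^2I_m/n)$,

$$
\operatorname{Var}\langle z,f-g\rangle_X=\frac{\sigma^2}n\|f-g\|_X^2\le\operatorname{Var}\langle\xi,Tf-Tg\rangle.
$$

The Sudakov–Fernique inequality (Theorem C.1), followed by Cauchy–Schwarz, gives

$$
\begin{aligned}
\mathbb E\,W(f_0)&\le\mathbb E\sup_{f\in\mathcal F}\Big\{2\langle\xi,Tf-Tf_0\rangle-\tfrac13\|f-f_0\|_X^2\Big\}\\
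&\le\mathbb E\sup_{r\ge0}\Big\{2\sqrt\gamma\,\|\xi\|\,r-\tfrac13r^2\Big\}
=3\gamma\,\mathbb E\|\xi\|^2=\frac{3\gamma^2\sigma^2m}n.
\end{aligned}
$$

Finally, $3\gamma^2<4.5$. $\square$

### A.2 Proof of Theorem 3.3

Let $h_e=\widehat f_e-f_{\theta^{*e}}$ and $u_e=f^{\rm env}_{\theta^{*e}}$. Let $W_e$ be the variable $W(f_{\theta^{*e}})$ formed from $X^e$ and its noise $z^e$. Comparing the minimizer of (3) with the true content predictors gives

$$
\sum_e\Big(\tfrac23\|h_e\|_{X^e}^2-W_e\Big)
\le\sum_e\Big(\|h_e\|_{X^e}^2-2\langle z^e,h_e\rangle_{X^e}\Big)
\le\sum_e\Big(\|u_e\|_{X^e}^2+2\langle z^e,u_e\rangle_{X^e}\Big).
$$

Take expectations over the noise and the task parameters. The last inner products have mean zero. Faithfulness, (2) and Lemma A.1 then yield

$$
1.2\,\mathbb E\,\overline{\mathrm{ER}}\le1.1\,\mathcal C_{\rm env}+4.5\,\sigma^2m/n_1,
$$

which proves the first claim.

Since $q(\theta)$ is the squared distance from $f_\theta$ to a linear space, $q(\theta)=\theta^\top G\theta$ for some $G\succeq0$. Under $\kappa$-diversity,

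$$
\rho=\operatorname{Tr}(GM)\le\frac\kappa E\sum_eq(\theta^{*e})\le2\kappa\,\overline{\mathrm{ER}}.\qquad\square
$$

### A.3 Proof of Theorem 3.4 and Corollary 3.5

Condition on faithful target inputs $X$, an event of probability at least $1-\delta$. Let $h=\widehat f-f_\theta$. Comparing the minimizer of (4) with $(\phi^*,\theta)$ gives

$$
\|h\|_X^2\le2\langle z,h\rangle_X+\lambda_1\big(\|Qf_\theta\|_X^2-\|Q(f_\theta+h)\|_X^2\big)+\lambda_2\|\theta\|^2.
$$

The first term on the right is at most $W(f_\theta)+\frac13\|h\|_X^2$. The second is at most

$$
-2\lambda_1\langle Qf_\theta,h\rangle_X\le3\lambda_1^2\|Qf_\theta\|_X^2+\tfrac13\|h\|_X^2.
$$

By faithfulness, $\frac13\|h\|_X^2\ge0.6\,\mathrm{ER}$ and $\|Qf_\theta\|_X^2=\min_a\|f_\theta-\langle\widehat\phi_k,a\rangle\|_X^2\le1.1\,q(\theta)$. Therefore

$$
0.6\,\mathrm{ER}\le W(f_\theta)+3.3\,\lambda_1^2\,q(\theta)+\lambda_2\|\theta\|^2. \tag{9}
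$$

By Lemma A.1, Tonelli's theorem and Markov's inequality, $\mathbb E_\theta W(f_\theta)\le4.5\,\sigma^2m/(\delta n_2)$ with probability at least $1-\delta$ over $z$. Averaging (9) over $\theta$ proves (7).

With the weights (5), and under (8), the right side of (7) is at most

$$
\frac{8\sigma^2(m/\delta+\rho/\mathrm{RE})}{n_2}+2\sigma\sqrt{\frac{\mathrm{RE}}{n_2}}
\le8\sigma\sqrt{\frac{\overline{\mathcal C}+k+\mathrm{RE}}{n_2}}+2\sigma\sqrt{\frac{\mathrm{RE}}{n_2}}\le10\,\mathcal R.
$$

This proves Theorem 3.4.

For the corollary, the bound on $\rho/\mathrm{RE}$ in part 1 follows from (6) and $\mathrm{RE}\ge\mathcal C_{\rm env}$. In part 2, all source inputs are faithful with probability at least $1-\delta$. Theorem 3.3 and Markov's inequality then give $\overline{\mathrm{ER}}\le5m\,\mathrm{RE}/\delta$ outside a further event of probability at most $\delta$. Diversity turns this into $\rho/\mathrm{RE}\le10\kappa m/\delta$. The conditions on $n_1$ hold eventually, because $n_1\mathrm{RE}\to\infty$.

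In both parts, for each fixed $\delta$, the right side of (8) is thus bounded independently of $n_1$ and $n_2$. So (8) holds for all large $n_2$. As $\delta$ is arbitrary, the failure probability tends to zero. $\square$

## B Linear representations

This appendix proves Theorem 3.6. It plays no part in the upper bounds.

**The model.** Let $p=\mathcal N(0,I_d)$ and

$$
\Phi_2=\{x\mapsto R^\top x:R\in\mathbb R^{d\times2},\ R^\top R=I_2\},
$$

with any ground truth $R^*$. Take $k=\sigma=\theta^*=\Lambda_{11}=1$ and $\Lambda_{22}=2$. Then $\mathcal C_{\rm cont}=\mathcal C_{\rm env}=2$, $\overline{\mathcal C}=4$ and $\mathrm{RE}\le4$, so $\mathcal R\le5/\sqrt{n_2}$.

ZPL's dominance assumption reads $\mathcal C_{\rm cont}\gtrsim\mathcal C_{\rm env}$, and so it holds. Their diversity assumption holds with probability $1-o(1)$, since $\frac1E\sum_e\theta^{*e}\theta^{*e\top}\to2I_2$. The class $\mathcal F$ consists of all linear functions, so $m\le d$. Two fixed representations span at most four directions. Theorem C.2 with $r\le4$ and with $r=d$ gives the bounds on $N_{\rm point}$ and $N_{\rm unif}$.

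**The estimator.** Write $n=n_2$, view $X$ as an $n\times d$ matrix, and put $H=X^\top X/n$. Faithfulness means $0.9I\preceq H\preceq1.1I$, which forces $n\ge d$. The matrix $U=XH^{-1/2}/\sqrt n$ has orthonormal columns, and the nonzero vector $\widehat\phi_k(X)$ lies in their span. Hence $\Pi=U^\top QU$ is an orthogonal projection of rank $d-1$.

The objective (4) depends on $(R,a)$ only through $v=H^{1/2}Ra$, which ranges over $\mathbb R^d$. It equals

$$
\|y/\sqrt n-Uv\|^2+\lambda_1v^\top\Pi v+\lambda_2v^\top H^{-1}v.
$$

Set $S=(I+\lambda_1\Pi+\lambda_2H^{-1})^{-1}$, $A=H^{1/2}R^*$ and $g=U^\top z\sim\mathcal N(0,I_d)$. The minimizer is $\widehat v=S(A\theta+g/\sqrt n)$. Therefore

$$
2.2\,\mathrm{ER}\ge\|\Delta\|^2,\qquad\Delta:=\widehat v-A\theta=(S-I)A\theta+Sg/\sqrt n.
$$

Since $2.2\cdot32<71$, it suffices to show $\mathbb E_\theta\|\Delta\|^2\ge d/(32n)$.

**Small weights: $\lambda_1+\lambda_2\le2$.** Here $S\succeq I/4$. We have $\mathbb E_\theta\Delta=S(g+b)/\sqrt n$ for a vector $b$ that does not depend on $g$. By Jensen's inequality, $\mathbb E_\theta\|\Delta\|^2\ge\|g+b\|^2/(16n)$. A Gaussian integral gives $\mathbb E\,e^{-\|g+b\|^2/2}=2^{-d/2}e^{-\|b\|^2/4}$, and hence

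$$
\mathbb P\big(\|g+b\|^2\le d/2\big)\le e^{d/4}\,2^{-d/2}\le e^{-d/11}.
$$

**Large weights: $\lambda_1+\lambda_2>2$.** The range of $\Pi$ has codimension one. So there is a unit vector $a\in\mathbb R^2$ such that $u=Aa$ satisfies $\Pi Su=Su$. Then

$$
\|u\|\,\|Su\|\ge\langle S^{-1}Su,Su\rangle\ge(1+\lambda_1+\lambda_2/1.1)\|Su\|^2\ge2\|Su\|^2,
$$

so $\|(I-S)u\|\ge\|u\|/2$. Since $\operatorname{Cov}(\theta)\succeq I_2$ and $\|u\|^2\ge0.9$,

$$
\mathbb E_\theta\|\Delta\|^2\ge\|(I-S)A\|_F^2\ge\|(I-S)u\|^2\ge\frac{0.9}4\ge\frac d{32n}.\qquad\square
$$

## C Technical ingredients

**Theorem C.1 (Sudakov–Fernique with equal means; Vitale, 2000; Chatterjee, 2005, Theorem 1.2).** *Let $(Y_i)$ and $(Z_i)$ be Gaussian vectors on the same finite index set. Suppose that $\mathbb EY_i=\mathbb EZ_i$ and $\operatorname{Var}(Y_i-Y_j)\le\operatorname{Var}(Z_i-Z_j)$ for all $i,j$. Then $\mathbb E\max_iY_i\le\mathbb E\max_iZ_i$.*

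In Lemma A.1 the common mean is $-\frac13\|f-f_0\|_X^2$. Both processes there are continuous functions of $(f(X),Tf)\in\mathbb R^{n+m}$, so the suprema may be taken over one countable subfamily containing $f_0$. The theorem extends to that subfamily by monotone convergence.

**Theorem C.2 (Gaussian singular values; Vershynin, 2012, Corollary 5.35).** *Let $G$ be an $n\times r$ matrix of independent standard Gaussians, with $n\ge r$, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every singular value of $G$ lies within $\sqrt r+t$ of $\sqrt n$.*

In particular, $0.9I\preceq G^\top G/n\preceq1.1I$ with probability at least $1-\delta$ once $n\ge C(r+\log(2/\delta))$, for a universal constant $C$. This fact is used only in Appendix B.
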